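\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf A Sign Argument for Minimum $L_1$-norm Estimation in an\\[2pt]
Ornstein-Uhlenbeck Model with Small Gaussian Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We give a short, self-contained proof of Prakasa Rao's small-noise limit theorem for the minimum $L_1$-norm drift estimator in an Ornstein-Uhlenbeck model with general Gaussian noise. The proof rests on the inequality $|a|-|b|\geq (a-b)\sgn b$, and it gives convergence for every continuous noise path.

\section{Introduction}

When a dynamical system is observed under small noise, its parameter can be estimated by finding the noiseless trajectory closest to the data. This is an instance of the minimum distance method of Wolfowitz (1957), whose limit theory was developed by Bolthausen (1977), Pollard (1980) and Millar (1984). For the equation
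\begin{equation}
dX_t=\theta X_t\,dt+\ve\,dG_t,\qquad X_0=x_0,
\end{equation}
and the $L_1$-distance, Kutoyants and Pilibossian (1994) treated Wiener noise, Prakasa Rao (2005) fractional Brownian noise, and Diop and Yode (2010) L\'evy noise. Prakasa Rao (2022) allowed $G$ to be a general Gaussian process. His main result, Theorem 4.1 of that paper, says that the estimation error divided by $\ve$ converges in probability, and that the limit is distributed as the minimizer $\zeta$ of a linearized criterion. Prakasa Rao (2025) applied the same method to Hermite noise.

The proof in Prakasa Rao (2022) uses a Gaussian maximal inequality to confine the estimator to a window of width $\ve^\tau$, $\frac12<\tau<1$. It then approximates the criterion uniformly on this window by a second order Taylor expansion, and appeals to tightness of the rescaled error and to convergence of minimizers. For the uniqueness of $\zeta$ it refers to arguments given for Wiener noise by Kutoyants and Pilibossian (1994), whose text we have not consulted. The general theory of minimum distance estimators follows the same plan: a rate of convergence, a uniform approximation of the criterion, and continuity of the minimizer.

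We show that none of these three steps is needed here. We compare the estimator with one competitor $\theta_0+\ve c$, where $\theta_0$ is the true value and $c$ is fixed. The unknown error factors out of the resulting inequality, so its size never has to be estimated. The sign of the remaining factor shows that the rescaled error is eventually on the same side of $c$ as $\zeta$, and this is the theorem. The same inequality, together with the intermediate value theorem, shows that $\zeta$ is unique.

The ingredients are classical. Locating an estimator through the sign of a monotone estimating function is the usual way to treat sample quantiles and $M$-estimators of location (Huber (1964)), and taking limits against a fixed test point recalls the device of Minty (1962). Hjort and Pollard (1993) avoid tightness arguments for convex criteria; the criterion here need not be convex. The uniqueness of $\zeta$ is a one-dimensional case of the Jackson-Krein theorem on best $L_1$-approximation (see Jackson (1921) and Pinkus (1986)), and we include its proof. The triangle inequality argument for consistency is standard and is also used by Prakasa Rao (2022). Our contribution is the proof of Theorem 4.1 by the single comparison \eqref{key}.

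\section{Minimum $L_1$-norm Estimation}

Let $G=\{G_t,\,0\leq t\leq1\}$ be a centered Gaussian process with continuous paths and $G_0=0$. For $\ve>0$, the observation $X$ is the solution of
\begin{equation}\label{model}
X_t=x_0+\theta_0\int_0^tX_s\,ds+\ve G_t,\qquad 0\leq t\leq1.
\end{equation}
Here $x_0\neq0$, and $\theta_0$ is an interior point of the parameter set $\Theta\subset\mathbb R$, which may be unbounded. In Prakasa Rao (2022), continuity is assumed in Theorem 3.1, and the conditions on $x_0$ and $\theta_0$ are tacit. The remarks in Section 4 show that none of the three can be omitted.

Write $\|f\|=\int_0^1|f_t|\,dt$, and set
\begin{equation}
x_t(\theta)=x_0e^{\theta t},\qquad S_1(\theta)=\|x(\theta)-X\|.
\end{equation}
A {\it minimum $L_1$-norm estimator} is any $\Theta$-valued random variable $\theta_\ve^*$ with
\begin{equation}\label{est}
S_1(\theta_\ve^*)\leq S_1(\theta)\quad\mbox{for all }\theta\in\Theta.
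\end{equation}
As in Prakasa Rao (2022), such a selection is assumed to exist. It need not be unique.

The function $I_t=\int_0^te^{\theta_0(t-s)}G_s\,ds$ has derivative
\begin{equation}\label{Y}
Y_t=G_t+\theta_0\int_0^te^{\theta_0(t-s)}G_s\,ds.
\end{equation}
Hence $Y_t=G_t+\theta_0\int_0^tY_s\,ds$, and the solution of the linear equation \eqref{model} is
\begin{equation}\label{sol}
X=x(\theta_0)+\ve Y.
\end{equation}
The process $Y$ is continuous and does not depend on $\ve$. Integration by parts gives $Y_t=e^{\theta_0t}\int_0^te^{-\theta_0s}\,dG_s$, which is the form used by Prakasa Rao (2022).

\head{An inequality for the $L_1$-norm:} Put $\sgn 0=0$. For real $a$ and $b$ we have $|a|\geq a\sgn b$ and $|b|=b\sgn b$. Subtracting and integrating gives, for integrable functions $f$ and $k$,
\begin{equation}\label{sign}
\|f\|-\|k\|\geq\int_0^1(f_t-k_t)\sgn(k_t)\,dt.
\end{equation}

\section{Consistency of the estimator}

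For $\delta>0$, let
\begin{equation}
g(\delta)=\inf\{\|x(\theta)-x(\theta_0)\|:\theta\in\Theta,\ |\theta-\theta_0|>\delta\}.
\end{equation}
Since $x_t(\theta)$ is strictly monotone in $\theta$ for $t>0$, we have $g(\delta)\geq\min_\pm\|x(\theta_0\pm\delta)-x(\theta_0)\|>0$.

\head{Theorem 3.1:} For every path of $G$, $\theta_\ve^*\to\theta_0$ as $\ve\to0$.

\head{Proof:} By the triangle inequality, \eqref{est} and \eqref{sol},
\begin{equation}\label{cons}
\|x(\theta_\ve^*)-x(\theta_0)\|\leq S_1(\theta_\ve^*)+S_1(\theta_0)\leq2S_1(\theta_0)=2\ve\|Y\|.
\end{equation}
Thus $|\theta_\ve^*-\theta_0|\leq\delta$ as soon as $2\ve\|Y\|<g(\delta)$. \hfill$\square$

\head{Remarks:} Section 4 needs nothing more. However, the exponential bound in Theorem 3.1 of Prakasa Rao (2022) also follows from \eqref{cons}, without a maximal inequality. A Gaussian process with bounded paths has bounded variances, so choose $\sigma>0$ with $E[G_t^2]\leq\sigma^2$ for all $t$. By \eqref{Y} and Minkowski's inequality, $Y_t$ is centered normal with variance at most $v=\sigma^2e^{2|\theta_0|}$. For $0<\lambda<1$, Jensen's inequality gives
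\[
E\big[e^{\lambda\|Y\|^2/(2v)}\big]\leq\int_0^1E\big[e^{\lambda Y_t^2/(2v)}\big]\,dt\leq(1-\lambda)^{-1/2}.
\]
By Markov's inequality, for all $\ve,\delta>0$,
\begin{equation}
P(|\theta_\ve^*-\theta_0|>\delta)\leq P\Big(\|Y\|\geq\frac{g(\delta)}{2\ve}\Big)
\leq(1-\lambda)^{-1/2}\exp\Big(-\frac{\lambda\,g(\delta)^2}{8v\ve^2}\Big).
\end{equation}

\section{Asymptotic distribution of the estimator}

For $0<t<1$, put $h_t=x_0te^{\theta_0t}$ and $r_t=Y_t/h_t$. For real $u$, define
\begin{equation}
Z(u)=\|uh-Y\|=\int_0^1|Y_t-utx_0e^{\theta_0t}|\,dt
\end{equation}
and
\begin{equation}
\psi(u)=\int_0^1h_t\sgn(uh_t-Y_t)\,dt=\int_0^1|h_t|\sgn(u-r_t)\,dt.
\end{equation}

\head{Lemma 4.1:} For every path of $G$, the function $Z$ has exactly one minimizer $\zeta$ on $\mathbb R$. Moreover, $\psi(c)<0$ for $c<\zeta$ and $\psi(c)>0$ for $c>\zeta$.

\head{Proof:} The function $Z$ is continuous and tends to infinity with $|u|$, so it has a minimizer. For any minimizer $\zeta$ and any $c$, inequality \eqref{sign} gives
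\begin{equation}\label{lin}
0\geq Z(\zeta)-Z(c)\geq(\zeta-c)\,\psi(c).
\end{equation}
Suppose there are two minimizers. Applying \eqref{lin} to both shows that $\psi$ vanishes strictly between them, so $\psi(a)=\psi(b)=0$ for some $a<b$. The integrand of $\psi(b)-\psi(a)$ is nonnegative, and it is positive on the open set $\{t\in(0,1):a<r_t<b\}$. This set is therefore empty. By the intermediate value theorem, either $r\leq a$ throughout $(0,1)$ or $r\geq b$ throughout $(0,1)$. Then $\psi(b)=\|h\|>0$ or $\psi(a)=-\|h\|<0$, a contradiction.

Hence $\zeta$ is unique. The first inequality in \eqref{lin} is then strict for $c\neq\zeta$, which gives the sign of $\psi(c)$. \hfill$\square$

\head{Theorem 4.1:} For every path of $G$,
\[
u_\ve^*:=\ve^{-1}(\theta_\ve^*-\theta_0)\to\zeta\quad\mbox{as }\ve\to0.
\]
In particular, $\zeta$ is a random variable and $u_\ve^*\to\zeta$ in probability.

\head{Proof:} Fix a path, and fix $c\neq\zeta$ such that $\{t:r_t=c\}$ has Lebesgue measure zero. These level sets are disjoint, so only countably many values of $c$ are excluded. The point $\theta_\ve=\theta_0+\ve c$ belongs to $\Theta$ for small $\ve$. Write
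\[
x_t(\theta)-x_t(\eta)=(\theta-\eta)D_t(\theta,\eta),\qquad
D_t(\theta,\eta)=x_0t\int_0^1e^{(s\theta+(1-s)\eta)t}\,ds,
\]
so that $D_t(\theta,\eta)\to h_t$ boundedly as $\theta,\eta\to\theta_0$. Apply \eqref{est}, and then \eqref{sign} with $f=x(\theta_\ve^*)-X$ and $k=x(\theta_\ve)-X=\ve\,(cD(\theta_\ve,\theta_0)-Y)$. This gives
\begin{equation}\label{key}
0\geq\frac{S_1(\theta_\ve^*)-S_1(\theta_\ve)}{\ve}
\geq(u_\ve^*-c)\int_0^1D_t(\theta_\ve^*,\theta_\ve)\,
\sgn\big(cD_t(\theta_\ve,\theta_0)-Y_t\big)\,dt.
\end{equation}
Now $\theta_\ve^*\to\theta_0$ by Theorem 3.1, and $ch_t-Y_t\neq0$ for almost every $t$. By bounded convergence, the integral in \eqref{key} tends to $\psi(c)$.

If $c>\zeta$, this limit is positive by Lemma 4.1, so $u_\ve^*\leq c$ for all small $\ve$. If $c<\zeta$, it is negative, so $u_\ve^*\geq c$ for all small $\ve$. Since $c$ can be taken arbitrarily close to $\zeta$ on either side, $u_\ve^*\to\zeta$. \hfill$\square$

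\head{Remarks:} (i) Theorem 4.1 contains Theorem 4.1 of Prakasa Rao (2022). If \eqref{est} is only required to hold almost surely for each $\ve$, the proof gives almost sure convergence along every sequence $\ve_n\to0$. Convergence in probability again follows.

\smallskip\noindent
(ii) The assumptions of Section 2 are needed for the statement itself. If $x_0=0$, then $S_1$ and $Z$ are constant. For the other two assumptions, take $x_0=1$, $\theta_0=0$ and a standard normal variable $\xi$. If $\Theta=[0,1]$ and $G_t=\xi t$, then $\zeta=\xi$ while $u_\ve^*\geq0$, so the theorem fails at a boundary point. If $G_t=\xi t\,1_{\{t>1/\sqrt2\}}$, then $Z(u)=(|u|+|u-\xi|)/4$ has an interval of minimizers, so $\zeta$ can be undefined for discontinuous noise.

\smallskip\noindent
(iii) The proof of Theorem 4.1 does not use the law of $G$. It therefore covers every continuous noise, including the Hermite processes of Prakasa Rao (2025), and it applies equally on any fixed interval $[0,T]$. Apart from ensuring integrability, continuity served only to make $\zeta$ unique. The convergence thus holds for every integrable noise path for which $Z$ has a single minimizer.

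\smallskip\noindent
(iv) Lemma 4.1 identifies $\zeta$ as the median of the function $t\mapsto r_t$ under the probability measure $|h_t|\,dt/\|h\|$. It also gives $\{\zeta<c\}\subset\{\psi(c)>0\}\subset\{\zeta\leq c\}$. Hence $P(\zeta\leq c)=P(\psi(c)>0)$ at every continuity point $c$ of the distribution function of $\zeta$.

\bigskip
\noindent{\bf References}
\begin{description}

\item Bolthausen, E. (1977) Convergence in distribution of minimum-distance estimators, {\it Metrika}, {\bf 24}, 215-227.

\item Diop, A. and Yode, A.F. (2010) Minimum distance parameter estimation for Ornstein-Uhlenbeck processes driven by L\'evy process, {\it Statist. Probab. Lett.}, {\bf 80}, 122-127.

\item Hjort, N.L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes, preprint, arXiv:1107.3806.

\item Huber, P.J. (1964) Robust estimation of a location parameter, {\it Ann. Math. Statist.}, {\bf 35}, 73-101.

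\item Jackson, D. (1921) Note on a class of polynomials of approximation, {\it Trans. Amer. Math. Soc.}, {\bf 22}, 320-326.

\item Kutoyants, Yu. and Pilibossian, P. (1994) On minimum $L_1$-norm estimate of the parameter of the Ornstein-Uhlenbeck process, {\it Statist. Probab. Lett.}, {\bf 20}, 117-123.

\item Millar, P.W. (1984) A general approach to the optimality of minimum distance estimators, {\it Trans. Amer. Math. Soc.}, {\bf 286}, 377-418.

\item Minty, G.J. (1962) Monotone (nonlinear) operators in Hilbert space, {\it Duke Math. J.}, {\bf 29}, 341-346.

\item Pinkus, A. (1986) Unicity subspaces in $L^1$-approximation, {\it J. Approx. Theory}, {\bf 48}, 226-250.

\item Pollard, D. (1980) The minimum distance method of testing, {\it Metrika}, {\bf 27}, 43-70.

\item Prakasa Rao, B.L.S. (2005) Minimum $L_1$-norm estimation for fractional Ornstein-Uhlenbeck type process, {\it Theor. Probability and Math. Statist.}, {\bf 71}, 181-189.

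\item Prakasa Rao, B.L.S. (2022) Minimum $L_1$-norm estimation for fractional Ornstein-Uhlenbeck process driven by a Gaussian process, arXiv:2208.04366.

\item Prakasa Rao, B.L.S. (2025) Minimum $L_1$-norm estimation for fractional Ornstein-Uhlenbeck type process driven by a Hermite process, arXiv:2511.17951.

\item Wolfowitz, J. (1957) The minimum distance method, {\it Ann. Math. Statist.}, {\bf 28}, 75-88.

\end{description}
\end{document}
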